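# Online Principal Component Analysis without an Eigenvalue Gap: Exact Step Conditions for the Normed Process Using All Past Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monnez and Skiredj estimate the principal axes of a data stream by multiplying the current axes by $I+a_nB_n$ and orthonormalizing, where $B_n$ is the covariance or correlation matrix of all the data received. They prove convergence when the eigenvalues are distinct. We determine when this process gives the same axes as batch principal component analysis, and when it converges, in the presence of multiple eigenvalues. The dimension is fixed, the data are i.i.d. with finite fourth moments and satisfy a nondegeneracy condition, $a_n$ is nonincreasing and $na_n$ is nondecreasing.

If $na_n^2\to\infty$, every online axis is within $O_P((na_n^2)^{-1/4})$ of the corresponding batch axis. This holds from any start and locally uniformly in the law of the data, so it covers ties and near ties. If also $a_n\to0$, the difference, normalized by the empirical gaps, has the same limit law for all spectra. At a multiple eigenvalue, $na_n^2\to\infty$ is necessary for agreement with the batch axes, and the randomly started process converges almost surely if and only if $\sum a_n^2<\infty$. For isotropic Gaussian data, Oja's classical process fails to reproduce the first batch axis for every such step sequence tending to zero.

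**Keywords:** Data Stream, Multiple Eigenvalues, Online Estimation, Principal Component Analysis, Stochastic Approximation.

## 1 Introduction

An online principal component analysis (PCA) is meant to replace the batch analysis that could be made, at any moment, of the data received so far. One would like the two analyses to give the same axes. One would also like to know this without assuming that the unknown eigenvalues are well separated, since their separation is one of the things the analysis should reveal.

We first fix some notation. The space $\mathbb R^p$, $p\ge2$, has its usual inner product and canonical basis $(e_k)$. A prime denotes transposition, and matrices carry the spectral norm. For unit vectors, $d(u,v)=\min(\|u-v\|,\|u+v\|)$. For an invertible matrix $A$, $\mathrm{GS}(A)$ is the Gram–Schmidt orthonormalization of its columns. The letters $c,C$ denote positive constants that may change from line to line.

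Let $B_n$ be the matrix diagonalized by the batch analysis of the first $n$ observations, and let $B$ be its limit. Denote the eigenvalues of $B_n$ by $\lambda_n^1\ge\dots\ge\lambda_n^p$, with orthonormal eigenvectors $V_n^i$, and those of $B$ by $\lambda_1\ge\dots\ge\lambda_p$. We study the process

$$X_n=\mathrm{GS}\big((I+a_nB_n)X_{n-1}\big),\tag{1}$$

with columns $X_n^1,\dots,X_n^p$. The first $r$ columns can be computed without the others.

The classical processes of Benzécri [1], Krasulina [2], and Oja and Karhunen [3] use only the current observation. Monnez and Skiredj [4], [5] also consider weighted mixtures of current and past observations, and the process (1). In [4] they prove that (1) converges when the eigenvalues are distinct and $\sum a_n/\sqrt n<\infty$. They report that processes using all the observations did best in their experiments. Making one orthogonal iteration per observation is also a familiar device in subspace tracking [6].

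Distributional results for Oja's process and its averaged versions [7], [8], [9] concern an eigenspace separated from the rest of the spectrum. Gap-free results [10], [11], [12] control the explained variance, or the weight put on clearly smaller eigenvalues, and do not identify individual axes. For batch PCA, the behavior at multiple eigenvalues goes back to Anderson [13], and near ties are studied in [14]. At a tie, the batch axes keep rotating inside the eigenspace. We know of no earlier result showing that a stochastic approximation process follows them.

This article proves the following, in fixed dimension and under the moment, step regularity and nondegeneracy assumptions H1–H3 of Section 2.

- If $na_n^2\to\infty$, then $d(X_n^i,V_n^i)\to0$ in probability for every $i$, locally uniformly in the law of the data. If also $a_n\to0$, then for $i\ne j$, whatever the spectrum,
$$\frac{2a_nn^2\,|\lambda_n^i-\lambda_n^j|^3\,\langle X_n^i,V_n^j\rangle^2}{\sigma^2(V_n^i,V_n^j)}\Longrightarrow\chi^2_1,\tag{2}$$
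where $\sigma^2$ is an explicit variance (Theorem 1).
- At a multiple eigenvalue, $na_n^2\to\infty$ is necessary for this agreement (Theorem 5).
- If $\sum a_n^2<\infty$, the process converges almost surely (a.s.) to an eigenbasis of $B$, whatever the multiplicities (Theorem 7).
- At a multiple eigenvalue and from a random start, $\sum a_n^2<\infty$ is necessary for convergence (Theorem 9).

For $a_n=an^{-\gamma}$, a multiple eigenvalue and a random start, this gives:

| Exponent | Agrees with the batch axes | Converges a.s. |
|---|---|---|
| $0\le\gamma<1/2$ | yes | no |
| $\gamma=1/2$ | no | no |
| $1/2<\gamma\le1$ | no | yes |

The usual condition $\sum a_n^2<\infty$ therefore rules out agreement with batch PCA for all spectra.

The main difficulty in Theorem 1 is that the target keeps moving. A random start no longer protects the process from a wrong ordering of the axes, and the gaps can have any order between $n^{-1/2}$ and $1$. We show that recent observations correct any wrong ordering. The idea that noise excludes unstable positions comes from the theory of traps [15], [16]. The use of triangular factorizations follows Wilkinson's analysis of the QR algorithm [17]. Exterior algebra is used as in [4], and Theorem 7 relies on the asymptotic theory of difference systems [18].

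Section 2 proves the four theorems. Section 3 applies them to PCA with unknown mean and to normed PCA, and shows that the other two types of processes in [4] can fail to agree with batch PCA. Section 4 concludes.

## 2 The normed process without an eigenvalue gap

Let $(Y_n)$ be i.i.d. in $\mathbb R^q$, with law $P$, mean $\mu$ and empirical means $\bar Y_n$. Let $\Psi$ be a measurable map into the symmetric $p\times p$ matrices, and set
$$B_n=\Psi(\bar Y_n),\qquad B=\Psi(\mu).$$
This form allows the mean and the metric of a PCA to be estimated online. The process (1) starts from an orthogonal matrix $X_0$ independent of the data. Let $\mathcal F_n$ be generated by $X_0,Y_1,\dots,Y_n$, and define
$$\xi_n=D\Psi(\mu)(Y_n-\mu),\qquad S_n=\sum_{k\le n}\xi_k,\qquad \eta_n=\|\bar Y_n-\mu\|,\qquad \sigma^2(u,v)=\mathrm{Var}(u'\xi_1v).$$

The assumptions are as follows.

(H1) $E\|Y_1\|^2<\infty$, $\Psi$ is $C^2$ near $\mu$, and the matrices $B_n$ are positive semidefinite.

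(H2) $a_n>0$ is nonincreasing and $na_n$ is nondecreasing.

(H3) $\sigma^2(u,v)>0$ for every unit eigenvector $u$ of $B$ and every unit vector $v\perp u$.

H2 implies $\sum a_n=\infty$. Under H1, $\eta_n\to0$ a.s., $E\eta_n^2\le C/n$, $\|S_n\|\le Cn\eta_n$, and for small $\eta_n$
$$B_n-B=S_n/n+O(\eta_n^2).$$

### 2.1 First case: long steps

#### 2.1.1 Theorem of agreement with the batch axes

To include near ties, we let the law depend on the horizon. For each $n$, the process is run up to time $n$ on a sample from a law $P_n$, with the $B_k$ still positive semidefinite. We write $P_n\to P$ for weak convergence together with convergence of second moments.

For $i\ne j$ put
$$g_{ij}=|\lambda_n^i-\lambda_n^j|,\qquad \ell_{ij}=(a_nn^2g_{ij}^3)^{-1/2}.$$
With a random scale $\ell$, the symbols $O_P(\ell)$ and $o_P(\ell)$ refer to the ratio to $\ell$.

**Theorem 1.** *Let H1, H2 and H3 hold, let $P_n\to P$, and let $na_n^2\to\infty$. For any starting matrices independent of the data:*

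*1) $\langle X_n^i,V_n^j\rangle=O_P(\ell_{ij})$ for $i\neq j$, and $\max_i d(X_n^i,V_n^i)=O_P((na_n^2)^{-1/4})$.*

*2) If moreover $a_n\to0$, then (2) holds for every $i\ne j$.*

The proof uses three lemmas. The first says that sampling separates the eigenvalues.

**Lemma 2.** *Under H1 and H3, if $P_n\to P$, then $(\sqrt n\min_{i\ne j}g_{ij})^{-1}=O_P(1)$.*

**Proof.** It suffices to argue along subsequences. Let $\mu_n$ be the mean of $P_n$. We may assume that an orthonormal eigenbasis of $\Psi(\mu_n)$ converges, and that all its eigenvalue differences, multiplied by $\sqrt n$, have finite or infinite limits. Group together the indices whose differences have finite limits.

By Lindeberg's theorem, $\sqrt n(B_n-\Psi(\mu_n))$ converges in law to a centered Gaussian matrix $G$ with the covariance of $\xi_1$. Eigenvalues of $B_n$ in different groups are therefore separated by much more than $n^{-1/2}$. Within a group, the recentered eigenvalues multiplied by $\sqrt n$ converge in law to those of $H+G^{\mathcal E}$, by standard perturbation theory (see [19]). Here $H$ is deterministic, $\mathcal E$ is the limiting subspace of the group, and $G^{\mathcal E}$ is the compression of $G$ to $\mathcal E$. The space $\mathcal E$ lies in an eigenspace of $B$.

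In the affine support of $H+G^{\mathcal E}$, choose a matrix with the largest number of distinct eigenvalues. Suppose it has orthonormal eigenvectors $u,v$ with the same eigenvalue. By H3, the support contains a direction $\Xi$ with $u'\Xi v\ne0$. A small move in that direction splits the eigenvalue, a contradiction. The discriminant is thus a nonzero polynomial on the support, so $H+G^{\mathcal E}$ a.s. has simple eigenvalues. ■

The second lemma is deterministic. In a factorization $L\Delta U$, the matrix $\Delta$ is diagonal, and $L$ and $U$ are lower and upper triangular with unit diagonal.

**Lemma 3.** *Let $\Lambda=\mathrm{diag}(\nu_1,\dots,\nu_p)$ with $\nu_1>\dots>\nu_p\ge0$ and smallest gap $g$. For $1\le k\le N$ let*
$$M_k=(I+\alpha_k(\Lambda+F_k))M_{k-1},$$
*where $0<\alpha_k\nu_1\le K$, $\|F_k\|\le\varepsilon g$ and $\|M_0-I\|\le\varepsilon$. For $i<j$ put*
$$\rho_k=\frac{1+\alpha_k\nu_j}{1+\alpha_k\nu_i},\qquad w_k=\frac{1-\rho_k}{\nu_i-\nu_j}\prod_{l=k+1}^N\rho_l .$$
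*If $\varepsilon$ is small enough, then $M_N=L\Delta U$ with $\Delta$ positive, $\|L-I\|\le C\varepsilon$, and*
$$\Big|L_{ji}-\sum_kw_k(F_k)_{ji}\Big|\le C\varepsilon\Big(\sum_kw_k\|F_k\|+\prod_k\rho_k\Big),\qquad \frac{\Delta_{jj}}{\Delta_{ii}}\le2\exp\Big(-c(\nu_i-\nu_j)\sum_k\alpha_k\Big).$$
*All constants depend only on $p$ and $K$.*

**Proof.** Fix $i$. Mark the first $i$ coordinates by $+$ and the others by $-$, and put $D_k=I+\alpha_k\Lambda$. Write the first $i$ columns of $M_k$ with upper block $G_k$ and lower block $\Gamma_kG_k$. Then $\|\Gamma_0\|\le C\varepsilon$. With $J_k=D_k^++\alpha_k(F_k^{++}+F_k^{+-}\Gamma_{k-1})$,
$$G_k=J_kG_{k-1},\qquad \Gamma_k=\big(D_k^-\Gamma_{k-1}+\alpha_kF_k^{-+}+\alpha_kF_k^{--}\Gamma_{k-1}\big)J_k^{-1}.$$
We have $\alpha_k\|F_k\|\le K\varepsilon$. As long as $\|\Gamma_{k-1}\|\le1$, the matrix $J_k$ is therefore invertible, and for $h\le i<j$
$$(\Gamma_k)_{jh}=\frac{1+\alpha_k\nu_j}{1+\alpha_k\nu_h}(\Gamma_{k-1})_{jh}+\frac{\alpha_k}{1+\alpha_k\nu_h}\Big[(F_k)_{jh}+O\big(\|F_k\|(\|\Gamma_{k-1}\|+\varepsilon)\big)\Big].$$
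On iterating, the brackets receive weights whose sum is at most $1/(\nu_h-\nu_j)\le1/g$. By induction, $\|\Gamma_k\|\le C\varepsilon$ for all $k$.

All leading principal minors of $M_N$ are thus positive, so the factorization exists, and $L_{ji}=(\Gamma_N)_{ji}$. Taking $h=i$ gives the estimates for $L$. Finally,
$$\log\det G_N=\sum_k\sum_{h\le i}\log(1+\alpha_k\nu_h)+O\Big(\varepsilon+\varepsilon g\sum_k\alpha_k\Big).$$
The entries of $\Delta$ are the ratios of consecutive minors, and $\log\rho_k\le-\alpha_k(\nu_i-\nu_j)/(1+K)$. This gives the last estimate. ■

The third lemma is the Kolmogorov–Rogozin inequality [20, Chapter III]. Let $Q(\zeta,h)=\sup_x\Pr(x\le\zeta\le x+h)$.

**Lemma 4.** *For independent real random variables $\zeta_l$ and $0<h'\le h$,*
$$Q\Big(\sum_l\zeta_l,h\Big)\le C\,\frac h{h'}\Big(\sum_l\big(1-Q(\zeta_l,h')\big)\Big)^{-1/2},$$
*where $C$ is an absolute constant.*

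**Proof of Theorem 1**

In this proof, $\mu$, $\xi_k$ and $S_k$ are computed under $P_n$. Events whose probability tends to zero are discarded.

*Part 1: windows and scales*

Let $N=\lfloor n(na_n^2)^{-1/4}\rfloor$, and cut $(n-pN,n]$ into $p$ windows $(m,m+N]$. Since $N=o(n)$, H2 gives $a_k/a_n\to1$ uniformly on these windows.

Put $T_k=k(\bar Y_k-\mu)$. For $k,t\in[n-pN,n]$,
$$\bar Y_k-\bar Y_t=\frac{T_k-T_t}k-\frac{(k-t)T_t}{kt}.$$
Kolmogorov's inequality gives $\max\|T_t\|=O_P(\sqrt n)$ and $\max\|T_k-T_t\|=O_P(\sqrt N)$. Hence, uniformly in $k$ and $t$,
$$\Big\|B_k-B_t-\frac{S_k-S_t}n\Big\|\le o_P(1)\,\frac{\|T_k-T_t\|+\sqrt{|k-t|}}n.\tag{3}$$

In particular $\max\|B_k-B_t\|=o_P(n^{-1/2})$. By Lemma 2, all these matrices have the same gaps up to factors $1+o_P(1)$, and the same eigenvectors up to signs and errors $o_P(1)$. Lemma 3 therefore applies on each window, in the eigenbasis of $B_t$ for either endpoint $t$, with
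$$F_k=B_k-B_t,\qquad \varepsilon=o_P(1),\qquad K=a_1(\lambda_1+1).$$

On the window $(m,m+N]$ we compute $g_{ij}$ and $\ell_{ij}$ from $B_m$, which makes them $\mathcal F_m$-measurable. Put $\tau_{ij}=1/(a_ng_{ij})$. Then $\tau_{ij}\ge1/K$ and $\ell_{ij}=\sqrt{\tau_{ij}}/(ng_{ij})$.

For $x=na_ng_{ij}$ we have $\ell_{ij}^{-2}=x^3/(na_n^2)$ and $N/\tau_{ij}\sim\sqrt x\,(\sqrt n\,g_{ij})^{1/2}$. By Lemma 2, $x\to\infty$ in probability, and for every $c>0$
$$\ell_{ij}=O_P\big((na_n^2)^{-1/4}\big),\qquad \tau_{ij}=o_P(N),\qquad e^{-cN/\tau_{ij}}=o_P(\ell_{ij}).\tag{4}$$
For $i<j<k$ we have $g_{ik}=g_{ij}+g_{jk}\le2\max(g_{ij},g_{jk})$, so
$$\ell_{ik}\le\min(\ell_{ij},\ell_{jk}),\qquad \ell_{ij}\ell_{jk}=o_P(\ell_{ik}).\tag{5}$$

Finally, for any random weights $0\le w_k\le Ca_ne^{-c|k-t|/\tau_{ij}}$ on the window,
$$\sum_kw_k\frac{\|S_k-S_t\|}n=O_P(\ell_{ij}),\qquad \sum_kw_k\Big\|F_k-\frac{S_k-S_t}n\Big\|=o_P(\ell_{ij}).\tag{6}$$
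To see this, replace the weights by their $\mathcal F_m$-measurable bounds. Then use (3), the bound $E[\|T_k-T_t\|\mid\mathcal F_m]\le C\sqrt{|k-t|}$, and the identity $a_n\tau_{ij}^{3/2}/n=\ell_{ij}$.

*Part 2: factorization of the product over a window*

Work in the eigenbasis of $B_m$, and let $\Pi=(I+a_{m+N}B_{m+N})\cdots(I+a_{m+1}B_{m+1})$. By Lemma 3 and (4),
$$\Pi=L\Delta U,\qquad L=I+o_P(1),\qquad \Delta_{jj}/\Delta_{ii}=o_P(\ell_{ij})\quad(i<j).\tag{7}$$

The transpose $\Pi'=U'\Delta L'$ is the product of the same factors in reverse order. Apply Lemma 3 to it, use (6), and exchange the two sums. For $i<j$, with $\rho_k$ the ratio belonging to time $m+k$, this gives
$$U_{ij}=\frac1{ng_{ij}}\sum_{l=1}^N\Big(\prod_{k<l}\rho_k-\prod_{k\le N}\rho_k\Big)(\xi_{m+l})_{ij}+o_P(\ell_{ij}).$$
The second product contributes $O_P\big(\ell_{ij}\sqrt{N/\tau_{ij}}\,e^{-cN/\tau_{ij}}\big)=o_P(\ell_{ij})$. Therefore
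$$\frac{U_{ij}}{\ell_{ij}}=\sum_{l=1}^N\beta_l^{ij}(\xi_{m+l})_{ij}+o_P(1),\qquad \beta_l^{ij}=\tau_{ij}^{-1/2}\prod_{k<l}\rho_k.\tag{8}$$
These coefficients are $\mathcal F_m$-measurable and satisfy
$$\sum_l(\beta_l^{ij})^2\le C,\qquad \beta_l^{ij}\ge\tau_{ij}^{-1/2}e^{-2l/\tau_{ij}}.$$
In particular $U_{ij}=O_P(\ell_{ij})$.

*Part 3: the past cannot cancel a row of $U$*

Let $c_i,\dots,c_p$ be $\mathcal F_m$-measurable with $\sum_{j\ge i}|c_j|=1$. We claim that
$$\Big(c_i+\sum_{j>i}c_jU_{ij}/\ell_{ij}\Big)^{-1}=O_P(1).\tag{9}$$
By (8), it is enough to prove $1/\Theta=O_P(1)$, where
$$\Theta=c_i+\sum_{l=1}^Nu'\xi_{m+l}v_l,\qquad u=V_m^i,\qquad v_l=\sum_{j>i}c_j\beta_l^{ij}V_m^j .$$

There is $c_0>0$ with the following property. For large $n$, every unit $u$ within $c_0$ of a unit eigenvector of $B$ and every unit $v\perp u$ satisfy
$$Q(u'\xi_1v,c_0)\le1-c_0.$$
Otherwise, compactness and $P_n\to P$ would give a pair $u,v$ contradicting H3. Since $B_m\to B$ in probability, this property applies to $u=V_m^i$.

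Condition on $\mathcal F_m$ and fix $\theta\in(0,1/2)$. If $\sum_{j>i}|c_j|\le\theta$, then $|c_i|\ge1/2$. Chebyshev's inequality bounds the probability of $|\Theta|\le1/4$ by $C\theta^2$.

Otherwise, choose $j>i$ with $|c_j|\ge\theta/p$, and write $\tau=\tau_{ij}$. Fix $J\ge1$. By (4) we may assume $\lceil J\tau\rceil\le N$. For $l\le\lceil J\tau\rceil$,
$$\|v_l\|\ge c_*\tau^{-1/2},\qquad c_*=(\theta/p)e^{-2J-2K}.$$
Lemma 4 with $h=c_0c_*\sqrt K$ and $h'=h/\sqrt{K\tau}$ gives $Q(\Theta,h)\le C(K/(c_0J))^{1/2}$.

Combining the two cases,
$$\limsup_n\Pr\big(|\Theta|\le\min(1/4,h/2)\big)\le C\theta^2+CJ^{-1/2}.$$
The number $h>0$ does not depend on $n$, and $\theta$ and $J$ are arbitrary. This proves (9).

*Part 4: each window captures one more axis*

Suppose that $d(X_m^k,V_m^k)=o_P(1)$ for $k<i$. For $i=1$ this assumes nothing. We show that the same holds at time $m+N$ for all $k\le i$.

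Choose the signs in the eigenbasis of $B_m$ so that $X_m^k=e_k+o_P(1)$ for $k<i$. Subtract a combination of these columns from $X_m^i$ to obtain a vector $y\ne0$ whose first $i-1$ coordinates vanish. It is $\mathcal F_m$-measurable. Put
$$s=|y_i|+\sum_{j>i}\ell_{ij}|y_j|>0 .$$

For $k<i$, (5) gives $(Uy)_k=O_P(s)$, and $UX_m^k=e_k+o_P(1)$. Subtract from $Uy$ a combination of these vectors $UX_m^k$, with coefficients $O_P(s)$, to obtain $z$ with
$$z_k=0\quad(k<i),\qquad z_j=(Uy)_j+o_P(s)\quad(j\ge i).$$
Applying (9) with $c_i=y_i/s$ and $c_j=\ell_{ij}y_j/s$ gives $s/z_i=O_P(1)$. For $j>i$, the bounds $|y_k|\le s/\ell_{ik}$ and (5) give
$$z_j=y_j+\sum_{k>j}U_{jk}y_k+o_P(s)=O_P(s/\ell_{ij}).$$
By (7),
$$\frac{L\Delta z}{\Delta_{ii}z_i}=e_i+o_P(1).$$
This vector lies in the span of $X_{m+N}^1,\dots,X_{m+N}^i$.

For $k<i$, the span of $UX_m^1,\dots,UX_m^k$ contains a vector $e_k+o_P(1)$ whose first $k-1$ coordinates vanish. Its image by $L\Delta/\Delta_{kk}$ is again $e_k+o_P(1)$. So for every $k\le i$, the span of the first $k$ columns of $X_{m+N}$ contains a vector $e_k+o_P(1)$. The assertion follows, because the batch axes move by $o_P(1)$ during the window.

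After $p-1$ windows, the first $p-1$ columns are captured. The last one is then captured by orthogonality.

*Part 5: size of the remaining difference*

Let $m=n-N$. Work in the eigenbasis of $B_n$, with signs such that $X_m=I+o_P(1)$. Apply Lemma 3 with $M_0=X_m$ and $F_k=B_k-B_n$. By (4) and (6), the lower factor of $\Pi X_m$ satisfies, for $i<j$,
$$L_{ji}=-\frac1n\sum_{m<k\le n}w_k(S_n-S_k)_{ji}+o_P(\ell_{ij})=O_P(\ell_{ij}).\tag{10}$$
Now $X_n=\mathrm{GS}(L)=LR$, where $R=I+o_P(1)$ is upper triangular. By (5),
$$\langle X_n^i,V_n^j\rangle=\sum_{k\le i}L_{jk}R_{ki}=L_{ji}+o_P(\ell_{ij}).$$
Expanding $L^{-1}$ in powers of $I-L$ and using (5) gives $(L^{-1})_{ji}=-L_{ji}+o_P(\ell_{ij})$. Since $X_n'=R^{-1}L^{-1}$,
$$\langle X_n^j,V_n^i\rangle=\sum_{k\ge j}(R^{-1})_{jk}(L^{-1})_{ki}=-L_{ji}+o_P(\ell_{ij}).$$
Together with (4), this proves the first assertion.

*Part 6: limit law*

Let $a_n\to0$, so that $\tau=\tau_{ij}\to\infty$ in probability. Uniformly in $k$,
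$$|w_k-a_ne^{-(n-k)/\tau}|\le o_P(1)\,a_ne^{-(n-k)/(2\tau)}.$$
In (10), replace $w_k$ by $a_ne^{-(n-k)/\tau}$, and the eigenvectors of $B_n$ by those of $B_m$. By (6), the error is $o_P(\ell_{ij})$. Up to a sign,
$$L_{ji}=\frac1n\sum_{m<l\le n}\gamma_l\,(V_m^i)'\xi_lV_m^j+o_P(\ell_{ij}),\qquad \gamma_l=a_n\frac{e^{-(n-l+1)/\tau}-e^{-N/\tau}}{1-e^{-1/\tau}}.$$
The $\gamma_l$ are $\mathcal F_m$-measurable, with
$$\max_l\gamma_l\le C/g_{ij},\qquad \sum_l\gamma_l^2=(1+o_P(1))\,\frac{\tau}{2g_{ij}^2}.$$
The conditional variance of the main term is therefore $(1+o_P(1))\,\sigma^2(V_n^i,V_n^j)\,\ell_{ij}^2/2$. By H3 and compactness, this $\sigma^2$ is bounded below. The variables $\|\xi_1\|^2$ are uniformly integrable under $(P_n)$, so Lindeberg's theorem applies conditionally on $\mathcal F_m$. Squaring gives (2). ■

#### 2.1.2 Necessity of long steps

From now on in Section 2, the law $P$ is fixed.

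**Theorem 5.** *Let H1, H2 and H3 hold. Suppose that $B$ has a multiple eigenvalue, and let $i$ be the first index with $\lambda_i=\lambda_{i+1}$. If $d(X_n^h,V_n^h)\to0$ in probability for all $h\le i$, then $na_n^2\to\infty$.*

We first describe the motion inside an eigenspace. Let $i$ be any index with $\lambda_1>\dots>\lambda_i$. Let $V_1,\dots,V_{i-1}$ be unit eigenvectors of $B$ for the first $i-1$ eigenvalues, and let $\mathcal E$ be the eigenspace of $\lambda_i$. Identify $u\in\mathcal E$ with $V_1\wedge\dots\wedge V_{i-1}\wedge u$ in the $i$-th exterior power of $\mathbb R^p$.

Write $X_n^1\wedge\dots\wedge X_n^i$ as a positive multiple of $u_n+z_n$, where $u_n\in\mathcal E$ is a unit vector and $z_n\perp\mathcal E$. If the component in $\mathcal E$ vanishes, take a fixed unit vector for $u_n$ and put $\|z_n\|=\infty$. Let $f(u,S)$ be the projection of $Su$ on $\mathcal E\cap u^\perp$, and let $\tilde a_n=a_n/(1+a_n\lambda_i)$.

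**Lemma 6.** *Under H1 and H2, there is $\eta_*>0$ with the following property. If $\|z_m\|\le1$ and $\eta_n\le\eta_*$ for all $n>m$, then for all $n,m'>m$*
$$\|z_n\|\le(1-ca_n)\|z_{n-1}\|+Ca_n\eta_n\le1,\tag{11}$$
$$u_n-u_{n-1}=\frac{\tilde a_n}nf(u_{n-1},S_n)+r_n,\qquad \sum_{m<n\le m'}\|r_n\|\le C\Big(\|z_m\|^2+\sum_{m<n\le m'}a_n\eta_n^2\Big).\tag{12}$$

**Proof.** Factor
$$I+a_nB_n=(I+a_nB)\big(I+a_n(I+a_nB)^{-1}(B_n-B)\big)$$
and take exterior powers. After division by $\prod_{h\le i}(1+a_n\lambda_h)$, the first factor is the identity on $\mathcal E$ and has norm at most $1-ca_n$ on its orthogonal complement. The second factor is $I+O(a_n\eta_n)$. Its compression to $\mathcal E$ is
$$(1+s_n)I+\tilde a_nS_n^{\mathcal E}/n+O(a_n\eta_n^2),$$
where $s_n=O(a_n\eta_n)$ is a scalar.

Apply these operators to $u_{n-1}+z_{n-1}$ and normalize. This gives (11) by induction, provided $C\eta_*\le c$. It also gives the recursion in (12), with $\|r_n\|\le Ca_n(\eta_n^2+\eta_n\|z_{n-1}\|)$. By convexity, (11) implies
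$$\|z_n\|^2\le(1-ca_n)\|z_{n-1}\|^2+Ca_n\eta_n^2.$$
Summing bounds $\sum a_n\|z_{n-1}\|^2$, and (12) follows. ■

**Proof of Theorem 5**

Suppose that $\sqrt m\,a_m$ stays bounded along a subsequence. Fix $\delta\in(0,1)$ and put $m'=\lfloor(1+\delta)m\rfloor$. Agreement with the batch axes implies $z_n=o_P(1)$ and $d(u_n,V_n^i)=o_P(1)$. By (12),
$$\|u_{m'}-u_m\|\le\sum_{m<n\le m'}a_n\|S_n\|/n+o_P(1),$$
and the sum has expectation at most $C\delta$.

Let $W$ be the matrix Brownian motion with the covariance of $\xi_1^{\mathcal E}$, and let $v(t)$ be a leading unit eigenvector of $W(t)$. By the proof of Lemma 2, $W(t)$ a.s. has simple eigenvalues for each $t>0$. By the central limit theorem and first-order perturbation theory, $(V_m^i,V_{m'}^i)$ converges in law to $(v(1),v(1+\delta))$, up to signs. Hence
$$E\,d(v(1),v(1+\delta))\le C\delta .$$

Let $w_1>w_2>\dots$ and $v_1,v_2,\dots$ be the eigenvalues and eigenvectors of $W(1)$. As $\delta\to0$,
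$$\pm v(1+\delta)=v_1+\sum_{j>1}\frac{v_j'(W(1+\delta)-W(1))v_1}{w_1-w_j}\,v_j+O_P(\delta).\tag{13}$$
By H3, $\delta^{-1/2}d(v(1),v(1+\delta))$ converges in law to an a.s. positive variable. This contradicts the preceding bound. ■

### 2.2 Second case: square-summable steps

#### 2.2.1 Almost sure convergence with arbitrary multiplicities

**Theorem 7.** *Let H1 and H2 hold, and let $\sum a_n^2<\infty$. Then $X_n$ converges a.s. to an orthogonal matrix whose columns are eigenvectors of $B$. If $X_0$ has a density with respect to Haar measure, the $i$-th column of the limit a.s. corresponds to $\lambda_i$, for every $i$.*

We use Hardy's inequality in its dual form [21],
$$\sum_{k\ge1}\Big(\sum_{n\ge k}x_n/n\Big)^2\le4\sum_nx_n^2,\tag{14}$$
and the following case of the discrete Levinson theorem [18].

**Lemma 8.** *Let $D_n$ be diagonal with entries at least $1$, and let $\Delta_n=D_n\cdots D_1$. Suppose that every ratio of two diagonal entries of $\Delta_n$ is monotone in $n$. If $\sum\|R_n\|<\infty$, the system $x_n=(D_n+R_n)x_{n-1}$ has, for large $n$, a fundamental matrix $(I+o(1))\Delta_n$.*

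**Proof of Theorem 7**

Work in an ordered eigenbasis of $B$, with one block for each eigenspace. Put $D_n=I+a_nB$. Split $B_n-B=E_n^d+E_n^o$ into its diagonal and off-diagonal blocks. Recursions below start at a sufficiently large random index.

*Part 1: the diagonal blocks*

We show that $G_n=(I+a_nD_n^{-1}E_n^d)G_{n-1}$, started from $I$, converges a.s. to an invertible matrix. Restrict all matrices to one block, with eigenvalue $\lambda$, and put
$$\tilde a_n=\frac{a_n}{1+a_n\lambda},\qquad b_n=\sum_{k\ge n}\frac{\tilde a_k}k,\qquad H_n=I+b_{n+1}S_n.$$
By (14), $\sum b_n^2<\infty$. So $\sum b_n\xi_n$ converges a.s., and Kronecker's lemma gives $H_n\to I$. Moreover,
$$H_n(I+\tilde a_nE_n^d)=H_{n-1}+b_n\xi_n+O\big(a_n(1+nb_n)\eta_n^2\big).$$
The remainder is a.s. summable, because $\sum(a_n/n+a_nb_n)<\infty$. Thus, for large $n$,
$$H_nG_n=(I+\zeta_n+R_n)H_{n-1}G_{n-1},\qquad \zeta_n=b_n\xi_nH_{n-1}^{-1}\mathbf 1_{\{\|H_{n-1}-I\|\le1/2\}},$$
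with $\sum\|R_n\|<\infty$.

The $\zeta_n$ are martingale differences with conditional second moments at most $Cb_n^2$. For fixed $N$, the product $M_n=(I+\zeta_n)\cdots(I+\zeta_{N+1})$ is therefore an $L^2$-bounded martingale, and it converges. By Doob's inequality, $\Pr(\sup_n\|M_n-I\|>1/2)\to0$ as $N\to\infty$. Almost surely, some $N$ makes this supremum at most $1/2$.

For such an $N$, the sequence $M_n^{-1}H_nG_n$ is multiplied at each step by $I+O(\|R_n\|)$. It has an invertible limit, and so does $G_n$.

*Part 2: the off-diagonal blocks*

Since $G_n$ commutes with $D_n$,
$$G_n^{-1}(I+a_nB_n)G_{n-1}=D_n+a_nF_n,\qquad F_n=G_n^{-1}E_n^oG_{n-1}.$$
The matrix $F_n$ has zero diagonal blocks. Almost surely $F_n\to0$ and $\sum a_n\|F_n\|^2<\infty$.

Following the method of [18], we solve $A_nD_n-D_nA_{n-1}=a_nF_n$ with $A_n$ zero on the diagonal blocks. For an entry $(i,j)$ with $\lambda_i\ne\lambda_j$, put
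$$x_n=(A_n)_{ij},\qquad \phi_n=\frac{(F_n)_{ij}}{\lambda_j-\lambda_i},\qquad \alpha_n=\frac{a_n|\lambda_i-\lambda_j|}{1+a_n\max(\lambda_i,\lambda_j)}.$$
The equation reads
$$x_n=(1-\alpha_n)x_{n-1}+\alpha_n\phi_n\quad(\lambda_i<\lambda_j),\qquad x_{n-1}=(1-\alpha_n)x_n+\alpha_n\phi_n\quad(\lambda_i>\lambda_j).$$
Start the first recursion from zero, and take the bounded solution of the second. In both cases $x_n\to0$. Squaring, using convexity and summing gives $\sum a_nx_{n-1}^2<\infty$. Therefore
$$(I+A_n)^{-1}(D_n+a_nF_n)(I+A_{n-1})=D_n+a_n(I+A_n)^{-1}F_nA_{n-1},$$
and the last term is summable by the Cauchy–Schwarz inequality.

Apply Lemma 8. Since $\lim G_n$ commutes with $\Delta_n$, we obtain
$$(I+a_nB_n)\cdots(I+a_1B_1)=(I+o(1))\,\Delta_n\Omega,$$
where $\Omega$ is invertible and depends only on the data.

*Part 3: convergence of the axes*

We have $X_n=\mathrm{GS}((I+o(1))\Delta_n\Omega X_0)$. Call the leading part of a vector its first nonzero component, in decreasing order of the eigenvalues of $B$. Since $\sum a_n=\infty$, the direction of $\Delta_ny$ converges to that of the leading part of $y$.

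Subtracting earlier columns from a column of $\Omega X_0$ does not change $X_n$. In this way we make each leading part orthogonal to the earlier ones, passing to a later eigenspace whenever it cancels. The procedure ends because the columns are independent. Then $X_n$ converges to the matrix of normalized leading parts.

If $X_0$ has a density, all leading principal minors of $\Omega X_0$ are a.s. nonzero. Column operations of the same kind then make it lower triangular with nonzero diagonal. The leading parts are then independent, and the $i$-th lies in the eigenspace of $\lambda_i$. The same is true of the $i$-th column of the limit. ■

#### 2.2.2 Necessity of square-summable steps

**Theorem 9.** *Let H1, H2 and H3 hold, let $\sum a_n^2=\infty$, and let $X_0$ have a density with respect to Haar measure. Suppose that $B$ has a multiple eigenvalue, and let $i$ be the first index with $\lambda_i=\lambda_{i+1}$. Almost surely, the distance from $X_n^i$ to the eigenspace of $\lambda_i$ tends to zero, but the axis spanned by $X_n^i$ does not converge.*

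**Proof**

*Part 1: attraction to the eigenspace*

Fix data with $\eta_n\to0$, and put $t_n=\sum_{k\le n}a_k$. Consider the linear recursion on the exterior power, divided at each step by $\prod_{h\le i}(1+a_n\lambda_h)$ as in Lemma 6.

If a trajectory enters the cone $\|z\|\le1$ at a late time, then $z_n\to0$ by (11), and its norm is at least $e^{-o(t_n)}$. If it stays outside, its component orthogonal to $\mathcal E$ is multiplied at each step by at most $1-ca_n+Ca_n\eta_n$, so its norm is $O(e^{-ct_n/2})$.

The initial vectors with this last decay form a linear subspace. It is proper, since the recursion is invertible. The vector $X_0^1\wedge\dots\wedge X_0^i$ a.s. avoids it, so $z_n\to0$.

The same argument for each $h<i$ gives $d(X_n^h,V_h)\to0$. Hence $d(X_n^i,u_n)\to0$. Since $u_n-u_{n-1}\to0$, it remains to show that the event
$$\mathcal C=\{z_n\to0\text{ and }u_n\text{ converges}\}$$
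has probability zero.

*Part 2: the displacement caused by new data*

For deterministic $m<m'$ put
$$G_m=\sum_{m<n\le m'}\frac{\tilde a_n}nS_n,\qquad b_k=\sum_{n=k}^{m'}\frac{\tilde a_n}n,\qquad s_m^2=\sum_{m<k\le m'}b_k^2.$$
Then $G_m=b_{m+1}S_m+\sum_{m<k\le m'}b_k\xi_k$. Condition on $\mathcal F_m$ and project $G_mu_m$ on a unit vector of $\mathcal E\cap u_m^\perp$. If $b_{m+1}/s_m\to0$, then H3 and Lindeberg's theorem give, for every $\theta>0$,
$$\limsup_m\Pr\big(\|f(u_m,G_m)\|\le\theta s_m\big)\le C\theta.\tag{15}$$

*Part 3: the case $\limsup\sqrt n\,a_n>0$*

Take a subsequence with $\sqrt m\,a_m\ge c$, and $m'=2m$. By H2, $s_m$ is of order $\sqrt m\,a_m$ and $b_{m+1}=O(a_m)$. Over the window,
$$\sum a_n\|S_n\|/n=O_P(s_m),\qquad \sum a_n\eta_n^2=O_P(a_m)=o_P(s_m).$$
On $\mathcal C$ we have $\sup_{n\ge m}\|u_n-u_m\|\to0$. Summing (12) then gives $f(u_m,G_m)=o_P(s_m)$ on $\mathcal C$. By (15), $\Pr(\mathcal C)=0$.

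*Part 4: the case $\sqrt n\,a_n\to0$*

Fix $\delta>0$, and let $m'$ be the first index with $\sum_{m<n\le m'}a_n^2\ge\delta$. By (14), $mb_{m+1}^2+s_m^2\le8\delta$ for large $m$. By H2, $b_k\ge ca_k$ when $m<k\le m'/2$. Since $\sum_{m'/2<k\le m'}a_k^2\to0$, we also have $s_m^2\ge c\delta$. Thus (15) applies.

Put $\varphi_n(S)=f(u_{n-1},S)-f(u_m,S)$. Summation by parts in (12) gives
$$u_{m'}-u_m=f(u_m,G_m)+\sum_{m<n\le m'}\big(r_n+b_n\varphi_n(\xi_n)\big)+\sum_{m<n<m'}b_{n+1}(\varphi_{n+1}-\varphi_n)(S_n).$$

On $\mathcal C$ we have $\sum\|r_n\|\to0$, because $E\sum a_n\eta_n^2<\infty$. The martingale $\sum b_n\varphi_n(\xi_n)$, stopped when $\|u_n-u_m\|$ first exceeds $\varepsilon$, has second moment at most $C\varepsilon^2\delta$. It is therefore $o_P(1)$ on $\mathcal C$.

By (12), the last sum has norm at most
$$C\sum a_nb_n\|S_n\|^2/n+C\max_n(b_n\|S_n\|)\sum\|r_n\|.$$
The first term has expectation at most $C\sum a_nb_n\le C\delta$. The maximum is $O_P(1)$ by the Hájek–Rényi inequality.

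Hence, on $\mathcal C$, $\|f(u_m,G_m)\|\le R_m+o_P(1)$ with $ER_m\le C\delta$. Markov's inequality at level $\delta^{3/4}$ and (15) give $\Pr(\mathcal C)\le C\delta^{1/4}$. Let $\delta\to0$. ■

## 3 Application to principal component analysis of a data stream

Let $(Z_n)$ be an i.i.d. sample of a random vector $Z$ in $\mathbb R^p$ with unknown mean, and let $C_n$ be the empirical covariance matrix. For a known metric $M$, take $B_n=M^{1/2}C_nM^{1/2}$. For normed PCA, take the empirical correlation matrix, set to zero while some empirical variance vanishes. Both are functions of the empirical mean of $Y_k=(Z_k,Z_kZ_k')$.

### 3.1 Equal weights for all observations

We use the following assumptions.

(H4a) $E\|Z\|^4<\infty$, and no nonzero polynomial of degree at most two vanishes a.s. at $Z$.

(H4b) In normed PCA, no vector $e_k\pm e_l$ with $k\ne l$ is an eigenvector of the correlation matrix.

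**Corollary 10.** *H4a and H4b imply H1 and H3. Let $\mathcal P$ be a set of laws of $Z$ satisfying them, compact for weak convergence together with convergence of fourth moments. If H2 holds and $na_n^2\to\infty$, then, uniformly over $\mathcal P$ and over starting matrices independent of the data,*
$$\max_id(X_n^i,V_n^i)=O_P\big((na_n^2)^{-1/4}\big),\qquad \max_i\big|\langle X_n^i,B_nX_n^i\rangle-\lambda_n^i\big|=O_P\Big(\frac1{na_n}\Big)=o_P(n^{-1/2}).$$

**Proof.** H1 is immediate. For a known metric, $u'\xi_1v$ differs by a constant from
$$\langle M^{1/2}u,Z_1-EZ\rangle\langle M^{1/2}v,Z_1-EZ\rangle,$$
which is not constant, by H4a.

For normed PCA, let $\tilde Z$ be the standardized observation, and let $D$ be the diagonal matrix of its squared coordinates. Then $\xi_1=\tilde Z\tilde Z'-(DB+BD)/2$. By H4a, $u'\xi_1v$ can be constant only if $uv'+vu'$ is diagonal. This matrix has the simple eigenvalues $\pm1$, with eigenvectors $u\pm v$. These would have to lie along coordinate axes, making $u$ proportional to some $e_k\pm e_l$. H4b excludes this, so H3 holds.

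Every sequence in $\mathcal P$ has a subsequence to which Theorem 1 applies, which gives the first bound. The second follows in the same way from Lemma 2 and
$$\big|\langle X_n^i,B_nX_n^i\rangle-\lambda_n^i\big|\le\sum_{j\ne i}g_{ij}\langle X_n^i,V_n^j\rangle^2=O_P\Big(\sum_{j\ne i}\frac1{a_nn^2g_{ij}^2}\Big).\quad■$$

For a known metric, $\mathcal P$ can be the set of all Gaussian laws with mean in a closed ball and covariance eigenvalues in a given compact subinterval of $(0,\infty)$. No separation between these eigenvalues is required.

The second bound shows that the $\sqrt n$-limit laws of the batch eigenvalues carry over to the online estimates, at ties and under local alternatives. These are the laws used to test the equality of eigenvalues [13].

**Remark 11.** H3 cannot simply be omitted from Theorem 1. Consider the normed PCA of two independent Gaussian variables, with a constant step and a uniform start. Every $B_n$ has the eigenvectors $(1,\pm1)'$, and the first batch axis is chosen by the sign of the empirical correlation $\hat r_n$. In this basis, the logarithm of the ratio of the absolute coordinates of $X_n^1$ is $c\sum_{k\le n}\hat r_k+O_P(1)$. The pair $(\sqrt n\,\hat r_n,\ n^{-1/2}\sum_{k\le n}\hat r_k)$ converges in law to $(W(1),\int_0^1W(t)\,dt/t)$, where $W$ is a real Brownian motion. The two signs differ with positive probability, and the online and batch axes are then asymptotically orthogonal.

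### 3.2 A fixed positive weight for the current observation

The first two types of processes in [4] give a nonvanishing weight to the current data. We show that they can fail to agree with batch PCA, even when the mean and the metric are known.

**Proposition 12.** *Let $Z$ be standard Gaussian in $\mathbb R^p$, let $B_n=n^{-1}\sum_{k\le n}Z_kZ_k'$ with $B_0=I$, and let $0<\omega\le1$. From a unit vector $x_0$ independent of the data, define $x_n$ by normalizing*
$$\big(I+a_n(\omega Z_nZ_n'+(1-\omega)B_{n-1})\big)x_{n-1}.$$
*If H2 holds and $a_n\to0$, then $d(x_n,V_n^1)$ does not tend to zero in probability.*

The case $\omega=1$ is Oja's classical process.

**Proof.** Here $\mathcal E=\mathbb R^p$, $\xi_n=Z_nZ_n'-I$ and $\tilde a_n=a_n/(1+a_n)$. Expanding the normalization gives
$$x_n-x_{n-1}=\omega\tilde a_nf(x_{n-1},\xi_n)+r_n,\qquad E\|r_n\|\le C(a_n^2+a_n/\sqrt n).$$
Take a subsequence with $\sqrt m\,a_m\to\kappa\in[0,\infty]$. For small $\delta>0$, put $N=\lfloor\delta m\rfloor$ if $\kappa<\infty$, and $N=\lfloor\delta/a_m^2\rfloor$ otherwise.

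On $(m,m+N]$, the martingale term has second moment at most $C\delta$, and $\sum E\|r_n\|\le C\delta$. Since the $x_n$ are unit vectors, $E\|x_n-x_m\|^2\le C\delta$ on this window. Replacing $x_{n-1}$ by $x_m$ and $\tilde a_n$ by $a_m$ in the martingale yields
$$x_{m+N}-x_m=\omega a_mf(x_m,S_{m+N}-S_m)+R_m,\qquad \limsup_mE\|R_m\|\le C\delta .$$

Suppose that $d(x_n,V_n^1)\to0$ in probability. If $\kappa=\infty$, then $N=o(m)$ and the batch axis moves by $o_P(1)$. The main term above is asymptotically $\sqrt\delta$ times a nonzero Gaussian vector, which is a contradiction for small $\delta$.

If $\kappa<\infty$, let $m\to\infty$. In the notation of (13),
$$\pm v(1+\delta)=v_1+\omega\kappa f(v_1,W(1+\delta)-W(1))+O_P(\delta).$$
Comparison with (13) as $\delta\to0$ forces $(w_1-w_2)^{-1}=\omega\kappa$ a.s. This is false, because the gap of the Gaussian matrix $W(1)$ is not constant. ■

## 4 Conclusion

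Under H1–H3, and in the presence of a multiple eigenvalue, two exact conditions govern the randomly started process that uses all past observations. It agrees with the batch axes if and only if $na_n^2\to\infty$, and it converges almost surely if and only if $\sum a_n^2<\infty$.

With long steps, including constant ones, one multiplication and one orthonormalization per observation reproduce the batch analysis locally uniformly in the law of the data. Proposition 12 shows that the processes giving a fixed weight to the current observation lack this property for all steps that satisfy H2 and tend to zero. This gives theoretical support to the use of all the observations, which the experiments of [4] favored.

The results concern a fixed dimension, the process stores a $p\times p$ matrix, and agreement with the batch axes is proved in probability. The dependence on a growing dimension and the limit law in the critical case $a_n=a/\sqrt n$ are not determined here.
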